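# False Convergence under Random Payoffs and the Optimal Generic Rate of a Logistic QRE Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Cao, Dang and Wang select a normal-form perfect equilibrium of an extensive-form game by following a variant of logistic quantal response equilibrium (QRE) as a tremble parameter $t$ tends to zero. Their experiments use independent uniform payoffs and stop once $t<10^{-4}$. We show that, on suitably designed trees, this payoff model requires a doubly exponentially small $t$. We construct three-player trees with $N$ nodes and depth six such that, with probability $0.99$, stopping at any level between $2^{-2^{\Omega(N/\log N)}}$ and $\Theta(1/\log N)$ gives an outcome at total variation distance at least $0.97$ from every Nash outcome. The tremble vector is fixed before the payoffs are drawn, and its coordinates and those of the starting point are bounded below by a constant. Thus the doubly exponential gap between approximate and exact equilibria, known for specially chosen payoffs, also occurs with random payoffs. We then determine the best asymptotic rate in terms of the rationality parameter $\lambda$. For every $n$-player tree with perfect recall and almost all payoffs, the choice $\lambda=t^{-n}$ approaches perfect equilibria with error $O(\lambda^{-1/n})$. For every $n\ge3$, there is an open set of games on which no schedule with a perfect limit does better, and on which the original schedule gives no better than order $1/\ln\lambda$.

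## 1. Introduction

An extensive-form game may have many Nash equilibria. Selten's normal-form perfection [1] retains those that remain optimal against some sequence of vanishing mistakes, while logistic QRE [2] selects an equilibrium by continuously reducing the noise in the players' choices. Cao et al. [3] combined the two ideas. Hou et al. [4] carried their construction over to the sequence form [5] and obtained two equivalent path-following methods for $n$-player games with perfect recall. In these methods, each player gives a logit response to opponents who tremble with probability proportional to $t$, using the rationality parameter $\lambda_p(t)=e^{1/t-1}-1$. The convergence theorem of [4] gives neither a rate nor a stopping level. The experiments draw payoffs independently and uniformly from $[-10,10]$ and count a run as successful once $t<10^{-4}$.

For worst-case payoffs, very small perturbations are known to be necessary. Etessami and Yannakakis [6] used repeated squaring to build three-player games in which a profile with doubly exponentially small regret is far from every Nash equilibrium. Anagnostides et al. [7] extended this phenomenon to perturbed three-player potential games. Conversely, doubly exponentially small trembles suffice to approximate perfect equilibria of games with rational data [8, 9]. These lower bounds prescribe the payoffs exactly. For noisy payoffs, Boodaghians et al. [10] proved that two-player Nash equilibrium remains PPAD-hard, a result about running time and not about the size of the perturbation.

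Generic payoffs are usually better behaved. Almost every normal-form game has only regular equilibria [11]. Almost every game on a given tree has finitely many equilibrium outcomes [12], and its sequential and perfect equilibria coincide [13]. These results are qualitative. The interplay between trembles and entropy regularization has been studied by Bernasconi et al. [14] for two-player zero-sum games.

This literature leaves open how far the path must be followed when the payoffs are random. We show that a doubly exponential obstruction can be built into the tree alone. First, we construct an open set of three-player games on which the path settles at an outcome far from every Nash outcome until $t$ is doubly exponentially small. We call this *false convergence*. In one example with 134 leaves, it lasts until $t<10^{-480}$. Second, we enlarge the tree so that independent uniform payoffs produce the same behavior with probability as close to one as desired. This holds for every starting point and every payoff-independent tremble vector with coordinates bounded below by a constant. To our knowledge, it is the first instance of the gap of [6, 7] under random payoffs. We also show that doubly exponential accuracy suffices to approach a Nash outcome with high probability, on any tree whose chance probabilities are short rationals. Our construction adapts the multiplication gadgets of [6, 15], and averaging over copies to suppress noise also appears in [10].

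We then determine how far the asymptotic rate can be improved by changing the schedule $\lambda(t)$. For almost all payoffs on any $n$-player tree, solutions with $\lambda\ge t^{-n}$ lie within $O(t)$ of a finite set of normal-form perfect equilibria. The main step excludes probabilities of intermediate order, such as $\sqrt t$, by a scaling argument in the spirit of Bernstein's treatment of generic sparse polynomial systems [16]. For $n\ge3$, we give an open set of games showing that the resulting rate $\lambda^{-1/n}$ is optimal.

Section 2 states the equilibrium system. Section 3 constructs the open set of games with false convergence, and Section 4 passes to random payoffs. Section 5 establishes the optimal rate, and Section 6 concludes. Two technical proofs are placed in the appendices.

## 2. Preliminaries

### 2.1. The Sequence Form

All games are finite and have perfect recall, and all chance moves have positive probability. Table 1 lists the notation.

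**Table 1.** Notation

| Symbol | Explanation |
|---|---|
| $n$, $N$ | Numbers of players and of nodes |
| $u^i(z)$ | Payoff of player $i$ at leaf $z$ |
| $f(h)$ | Product of the chance probabilities along history $h$ |
| $\varpi^i_h$ | Action sequence of player $i$ along $h$ |
| $\varpi_I$, $Ia$ | Owner's sequence leading to information set $I$, and its extension by action $a$ |
| $\gamma$ | Realization-plan profile: $\gamma\ge0$, $\gamma(\emptyset)=1$, $\sum_a\gamma(Ia)=\gamma(\varpi_I)$ |
| $\Lambda_{++}$ | Set of strictly positive realization-plan profiles |
| $b(Ia)$ | Behavioral probability $\gamma(Ia)/\gamma(\varpi_I)$ |

The *outcome* of a profile is the distribution it induces on the leaves. Distances between outcomes are total variation distances, and $\|\cdot\|$ is the maximum norm. In an *$\varepsilon$-equilibrium*, no player can gain more than $\varepsilon$ by deviating. A mixed profile is normal-form perfect if it is a best response to each term of some sequence of completely mixed profiles converging to it. We call $\gamma$ *perfect* if such a mixed profile realizes it.

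### 2.2. The Logistic QRE Variant with a General Schedule

The method of [4] has three inputs:

- a starting point $\gamma^0\in\Lambda_{++}$, with behavioral probabilities $b^0$;
- a tremble vector $\eta\in\varepsilon_0\Lambda_{++}$, where $0<\varepsilon_0<1$;
- a small auxiliary vector $\alpha$, for which we assume only $\|\alpha\|\le1$.

Put
$$
\pi=(1-t\varepsilon_0)\gamma+t\eta,\qquad r^i_h=f(h)\prod_{k\ne i}\pi(\varpi^k_h),\qquad \omega(Ia)=b^0(Ia)e^{-(1-t)\alpha(Ia)}.
$$
For an information set $I$ of player $i$, let $r_I=\sum_{h\in I}r^i_h$.

**Definition 1.** Let $0<t<1$ and $\lambda>0$. A profile $\gamma\in\Lambda_{++}$ is a *$(t,\lambda)$-solution* if there are numbers $v_I$ such that, for every player $i$ and every sequence $Ia$ of that player,
$$
Q(Ia)-v_I=\ell(Ia), \tag{1}
$$
where
$$
Q(Ia)=\sum_{z:\,\varpi^i_z=Ia}r^i_zu^i(z)+\sum_{J:\,\varpi_J=Ia}v_J,\qquad \ell(Ia)=\frac1\lambda\ln\frac{b(Ia)}{\omega(Ia)}.
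$$
Given a *schedule* $\lambda(t)$, a *solution path* is a continuous curve $(\gamma,t)$ that starts at $(\gamma^0,1)$ and consists of $(t,\lambda(t))$-solutions for $0<t<1$.

Let $c(t)=e^{1-1/t}$. Substituting $(1-c(t))v_I-c(t)$ for the multipliers turns the perturbed sequence-form system of [4] into (1) with $\lambda=\lambda_p(t)$. For almost every small $\alpha$, that system has a solution path along which $t\to0$, and both methods of [4] trace it [4, Theorems 5 and 6].

**Lemma 1.** *Suppose that all coordinates of $\gamma^0$ are at least $\beta$, and let $L=2+\ln(1/\beta)$. Every $(t,\lambda)$-solution satisfies*
$$
\Big|v_I-\max_aQ(Ia)\Big|\le \frac L\lambda,\qquad b(Ia)\le e^{L+\lambda(Q(Ia)-Q(Ia'))}. \tag{2}
$$
*The payoff of a pure strategy $s$ of player $i$ against $\pi$ is*
$$
c^i+\sum_{Ia\text{ used by }s}\ell(Ia), \tag{3}
$$
*where $c^i$ does not depend on $s$. If the payoffs lie in $[-10,10]$, then $\gamma$ is an $(NL/\lambda+40nt)$-equilibrium.*

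*Proof.* Equation (1) gives $b(Ia)=\omega(Ia)e^{\lambda(Q(Ia)-v_I)}$. Since $\omega(Ia)\ge\beta/e$ and $\sum_a\omega(Ia)\le e$, we obtain (2). Summing (1) over the sequences used by $s$ gives (3).

Next, $\ell(Ia)\le(L-1)/\lambda$, and nonnegativity of relative entropy gives $\sum_ab(Ia)\ell(Ia)\ge-1/\lambda$. By (3), each player's regret against $\pi$ is therefore at most $NL/\lambda$. Replacing the opponents' plans $\pi$ by $\gamma$ changes each expected payoff by at most $20nt$. ∎

## 3. A Three-Player Game with False Convergence on an Open Set of Payoffs

Fix $\beta,\delta\in(0,1/100]$, a level $0<t_1\le\min\{\beta,\delta\}$, and an integer $K\ge2$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and put
$$
p=\frac{\delta}{2K+1},\qquad \xi=\frac{\delta\beta t_1}{2},\qquad \tau_K=2^{-F_{K+1}}.
$$
In Sections 3 and 4, all coordinates of $\gamma^0$ and $\eta$ are assumed to be at least $\beta$.

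The tree $T_K$ has two kinds of information sets, which we call agents.

- The *entrants* $X_1,\dots,X_K,X_D,X_E$ enter or decline. Player 2 owns the $X_j$ with even $j$, and player 1 owns the others.
- The *responders* $W_1,\dots,W_{K+1}$ accept or reject. Player 3 owns all of them.

Chance selects a branch from Table 2, and the entrants of that branch move simultaneously. If all of them enter, the responder moves. Otherwise play ends. Entrants with index below $1$ are omitted.

Each agent is a single information set, so it does not learn the branch. No player moves twice, and hence recall is perfect. The tree has $8K+6$ leaves.

**Table 2.** Branches of $T_K$ and nominal payoffs $\bar u$. Unlisted payoffs are zero.

| Branch | Probability | Entrants | Responder | Payoff of the entrant's owner | Payoff of player 3 |
|---|---|---|---|---|---|
| $A_j$, $1\le j\le K+1$ | $p$ | $X_{j-2},X_{j-1}$ | $W_j$ | | 1 for accepting |
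| $B_j$, $1\le j\le K$ | $p$ | $X_j$ | $W_j$ | 1 for declining, 9 if accepted | 3 for rejecting |
| $B_D$ | $\delta$ | $X_D$ | $W_{K+1}$ | 1 for declining | 3 for rejecting |
| $B_E$ | $1-2\delta$ | $X_E$ | $W_{K+1}$ | 1 for declining, 9 if accepted | $\xi$ for accepting |

In equilibrium, $W_{K+1}$ is reached through $A_{K+1}$ with a tiny positive probability. It therefore accepts, and $X_E$ enters. Until $t$ is extremely small, however, the trembles of $X_D$ outweigh this probability and sustain rejection.

Let $\zeta_z=\xi/3$ at the leaves of $B_E$, and $\zeta_z=1/20$ elsewhere. Payoffs are *accurate at $z$* if $|u^i(z)-\bar u^i(z)|\le\zeta_z$ for all $i$. They are *accurate* if this holds at every leaf.

We write $x_j,x_D,x_E$ for the entry probabilities and $w_j$ for the acceptance probabilities, with $x_{-1}=x_0=1$. For an agent $X$, let $\Delta(X)$ be its owner's unconditional expected gain from entering or accepting in place of the other action.

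The first lemma tolerates larger errors at unreached leaves, which will be needed in Section 4.

**Lemma 2.** *Consider a Nash equilibrium of $T_K$. Suppose that the payoffs are accurate at every leaf reached with positive probability, and that at every leaf*
$$
|u^i(z)-\bar u^i(z)|\le\zeta_z+3\sum_{k\ne i}\bar u^k(z). \tag{4}
$$
*Then $x_E=1$.*

*Proof.* If $x_D>0$, then entering yields at most $1/20$ conditional on $B_D$, whereas declining yields at least $19/20$. Hence $x_D=0$.

We show by induction that $x_j>0$. Suppose that $x_{j-2}x_{j-1}>0$ and $x_j=0$. Only $A_j$ contributes to $\Delta(W_j)$, and its contribution is positive by (4). Thus $w_j=1$. By (4) again, entering gains $X_j$ at least $7.9p$ in $B_j$. It loses at most $3.1p$ in each of the at most two other branches containing $X_j$. So $\Delta(X_j)>0$, a contradiction.

If $w_{K+1}=0$, then (4) gives $\Delta(X_E)<0$. Therefore either $x_E=0$ or the accepting leaf of $B_E$ is reached. The rejecting leaf of $B_E$ is accurate by (4). In both cases, $B_E$ makes a nonnegative contribution to $\Delta(W_{K+1})$. The contribution of $B_D$ is zero and that of $A_{K+1}$ is positive, so $w_{K+1}=1$. Finally, $\Delta(X_E)\ge(1-2\delta)(7.9-3\xi)>0$. ∎

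For a $(t,\lambda)$-solution, the symbols $x$, $w$ and $\Delta$ refer to the trembled profile $\pi$. We write $\gamma_E$ for the entry probability of $X_E$ under $\gamma$.

**Lemma 3.** *Let the payoffs be accurate, let $\tau_K\le t\le t_1$, and let $\lambda\ge(p\beta t^2)^{-1}$. If a $(t,\lambda)$-solution has $x_E\le t/t_1$, then $\gamma_E\le t$ and $x_E\le2t$.*

*Proof.* Since $t\le\beta\le1/100$, we have $L+\ln(1/t)\le1/(2t)$. Thus (2) gives the following rule.

> (R) If $\Delta(X)\le-p\beta t/2$, then $X$ enters or accepts with probability at most $t$ under $\gamma$, and at most $2t$ under $\pi$.

For $j\le K$, accuracy gives
$$
\Delta(W_j)\le p\,(1.1x_{j-2}x_{j-1}-2.9x_j),\qquad \Delta(X_j)\le p\,(9w_j-0.7).
$$
Suppose that $x_j>x_{j-2}x_{j-1}/2$. Then $\Delta(W_j)\le-0.7px_j\le-0.7p\beta t$, so $w_j\le2t$ by (R). It follows that $\Delta(X_j)\le-p/2$, and hence $x_j\le2t$. In every case, therefore,
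$$
x_j\le\max\{2t,\;x_{j-2}x_{j-1}/2\}.
$$
Induction gives $x_j\le\max\{2t,2^{1-F_{j+2}}\}$. As $t\ge\tau_K$, both $x_{K-1}$ and $x_K$ are at most $2t$.

Using $x_D\ge\beta t$, $p\le\delta/5$ and $t\le\beta$, we obtain
$$
\Delta(W_{K+1})\le4.4pt^2-2.9\delta\beta t+2\xi x_E\le\delta\beta(t_1x_E-2t)\le-\delta\beta t.
$$
By (R), $w_{K+1}\le2t$. Then $\Delta(X_E)\le(1-2\delta)(18t-0.9)\le-1/2$, and (R) gives the conclusion. ∎

**Definition 2.** A solution path is *trapped* if the following holds at each of its points with $t\le t_1$ up to which $t$ has never fallen below $\tau_K$: the outcome of $\gamma$ is at distance at least $1-3\delta$ from every Nash outcome.

**Theorem 1.** *Let $T_K$ have accurate payoffs, and let $\lambda(t)\ge(p\beta t^2)^{-1}$ for $t\le t_1$. For all $\gamma^0$ and $\eta$ with coordinates at least $\beta$, and all $\|\alpha\|\le1$, every solution path is trapped.*

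*Proof.* Take a point as in Definition 2, and consider the arc leading to it from the most recent point with $t=t_1$. On this arc, $\tau_K\le t\le t_1$. By Lemma 3, the continuous function $x_E/t$ takes no value in $(2,1/t_1]$ there. It is at most $1/t_1$ at the beginning of the arc, so it is at most $2$ throughout. Lemma 3 then gives $\gamma_E\le t\le\delta$.

The event that $B_E$ is selected and $X_E$ enters thus has probability at most $\delta$ under $\gamma$. By Lemma 2, it has probability $1-2\delta$ in every Nash equilibrium. ∎

**Example 1.** Take $\beta=\delta=t_1=10^{-2}$ and $K=16$. The tree has 134 leaves, the schedule $\lambda_p$ satisfies the hypothesis, and $\tau_K=2^{-1597}<10^{-480}$. Stopping the path when it first reaches $10^{-4}$, or any other level in $[10^{-480},10^{-2}]$, gives an outcome at distance at least $0.97$ from every Nash outcome.

## 4. A Game Tree with False Convergence under Random Payoffs

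Random payoffs on $T_K$ are unlikely to be accurate. However, a player who chooses between two random leaves raises their own expected payoff without changing anyone else's. Averaging many such choices reproduces the nominal payoffs.

Put
$$
\kappa_z=\frac{\zeta_z}{200},\qquad M_z=\Big\lceil1800\,\kappa_z^{-2}\ln\frac{42(8K+6)}{\delta}\Big\rceil .
$$
The tree $T_K^*$ is obtained by replacing each leaf $z$ of $T_K$ with a chance move. This move selects a *group* $k\in\{0,1,2,3\}$ and, uniformly, one of $M_z$ *cells* in that group. Group $k\ge1$ has probability $q_k=\bar u^k(z)/10$, and group $0$ has the remaining probability $q_0$. Groups of probability zero are omitted.

A cell of group $0$ is a leaf. A cell of group $k\ge1$ is a singleton information set at which player $k$ chooses between two leaves. The tree $T_K^*$ has perfect recall and depth six.

**Theorem 2.** *There is a constant $C=C(\beta,\delta)$ such that $T_K^*$ has at most $C(K+t_1^{-2})\ln K$ nodes and the following holds. Fix $\eta$ with coordinates at least $\beta$, and draw all payoffs independently and uniformly from $[-10,10]$. With probability at least $1-\delta$, every solution path is trapped, simultaneously for all $\gamma^0$ with coordinates at least $\beta$, all $\|\alpha\|\le1$, and all schedules with $\lambda(t)\ge CK^2t^{-7}$ for $t\le t_1$.*

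*Proof.* The size bound holds because only three leaves of $T_K$ have $\zeta_z\ne1/20$. Multiplying the payoffs by $3$ and dividing $\lambda$ by $3$ preserves the solutions. We may therefore take the payoffs uniform on $[-30,30]$, so that the larger of two payoffs has mean $10$.

*Step 1: concentration.* At a cell $h$ of player $k$, let $a_h$ be that player's better action, which is almost surely unique. Let $\bar\eta(ha)=\eta(ha)/\eta(\varpi^k_h)$. We require the following of the averages over the cells in each group below $z$, where $\kappa=\kappa_z$.

1. In group $0$, each player's average payoff is within $\kappa$ of $0$.
2. In group $k\ge1$, the average of $u^k(ha_h)$ is within $\kappa$ of $10$.
3. In group $k\ge1$, for $i\ne k$, the averages of $u^i(ha_h)$ and of $\sum_a\bar\eta(ha)u^i(ha)$ are within $\kappa$ of $0$.
4. In group $k\ge1$, the two payoffs of player $k$ differ by less than $\kappa$ in at most a fraction $2\kappa$ of the cells.

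Each requirement concerns an average of $M_z$ independent variables with range at most $60$. Their means are $0$, $10$, $0$ and at most $\kappa$, respectively. By Hoeffding's inequality [17], each requirement fails with probability at most $2\exp(-M_z\kappa^2/1800)$. There are at most $21$ requirements for each $z$, so all of them hold with probability at least $1-\delta$. Assume from now on that they do.

*Step 2: Nash equilibria.* Take a Nash equilibrium of $T_K^*$ in behavioral strategies. Let $\hat u^i(z)$ be player $i$'s expected payoff from $z$ when $i$ chooses $a_h$ at their own cells and the other players follow the equilibrium. Every agent of $T_K$ is the first move of its owner. Hence the restriction of the equilibrium to $T_K$ is a Nash equilibrium for the payoffs $\hat u$.

If $z$ is reached, every owner chooses $a_h$ at the cells below $z$, and requirements 1–3 make $\hat u$ accurate at $z$. At any $z$, a group $k\notin\{0,i\}$ contributes at most $30q_k=3\bar u^k(z)$ in absolute value to $\hat u^i(z)$, so (4) holds. Lemma 2 gives $x_E=1$.

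*Step 3: solutions.* Take a $(t,\lambda)$-solution of $T_K^*$ with $t\le t_1$. Assign to each cell $h$ a value for player $i$:

- $u^i(h)$ in group $0$;
- $v_h/r^i_h$ in group $i$;
- the conditional expected payoff under $\pi$ in the other groups.

Now let $\hat u^i(z)$ be the chance-weighted average of these values below $z$. At an agent $I$ of $T_K$ owned by $i$, we have $Q(Ia)=\sum_zr^i_z\hat u^i(z)$, summed over the leaves $z$ of $T_K$ with $\varpi^i_z=Ia$. The restriction of the solution to $T_K$ is therefore a $(t,\lambda)$-solution for $\hat u$. We claim that $\hat u$ is accurate.

Each cell $h$ of a player $k$ has $r^k_h\ge p\xi(\beta t)^2/(10M_z)$. Consequently,
$$
\frac{L+\ln(1/\kappa)}{\kappa\, r^k_h}=O\big(K\ln K\cdot t_1^{-5}t^{-2}\big),
$$
with a constant depending only on $\beta$ and $\delta$. For $C$ large enough, it follows that $\lambda r^k_h\kappa\ge L+\ln(1/\kappa)$.

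By (2), $v_h/r^k_h$ is then within $\kappa$ of $u^k(ha_h)$. So the average value for player $i$ in group $i$ is within $2\kappa$ of $10$. Also by (2), the worse action at $h$ has behavioral probability at most $\kappa$ whenever the owner's two payoffs differ by at least $\kappa$.

In a group $k\notin\{0,i\}$, the conditional probabilities under $\pi$ are
$$
(1-\mu)\,b(ha)+\mu\,\bar\eta(ha),\qquad \mu=t\eta(\varpi^k_z)/\pi(\varpi^k_z),
$$
with the same $\mu\in[0,1]$ for all cells of the group. By requirements 3 and 4, the average payoff of $i$ under $b$ has absolute value at most $\kappa+60(\kappa+2\kappa)=181\kappa$. Under $\bar\eta$, it has absolute value at most $\kappa$. Thus $\hat u^i(z)$ is within $181\kappa\le\zeta_z$ of $10q_i=\bar u^i(z)$, as claimed.

Although $\hat u$ varies along the path, Lemma 3 applies at each point with $\tau_K\le t\le t_1$, since $\lambda\ge(p\beta t^2)^{-1}$ for large $C$. The continuity argument of Theorem 1, together with Step 2, completes the proof. ∎

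**Corollary 1.** *Fix $\beta,\delta\in(0,1/100]$. There are arbitrarily large three-player trees of depth six, with $N$ nodes, and levels*
$$
\tau=2^{-2^{\Omega(N/\log N)}},\qquad t_1=\Theta(1/\log N),
$$
*such that each of the following holds with probability at least $1-\delta$ under independent uniform payoffs in $[-10,10]$.*

(a) *Fix $\eta$ with coordinates at least $\beta$, and use the schedule $\lambda_p$. From every $\gamma^0$ with coordinates at least $\beta$, a solution path stopped when it first reaches any level in $[\tau,t_1]$ has an outcome at distance at least $1-3\delta$ from every Nash outcome.*

(b) *The game has an $O(\tau)$-equilibrium whose outcome is at distance at least $1-3\delta$ from every Nash outcome.*

*Proof.* Take $t_1=c/\ln K$ for a sufficiently small $c=c(\beta,\delta)$. Then $\lambda_p(t)\ge CK^2t^{-7}$ for $t\le t_1$, and $K\le N=O(K\ln K)$. Theorem 2 gives (a) with $\tau=\tau_K$.

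For (b), let $\gamma^0$ be behaviorally uniform and let $\eta=\gamma^0/2$. Stop the path of [4, Theorem 5] when it first reaches $\tau_K$, and apply (a) and Lemma 1. ∎

Part (b) is a property of the game and does not refer to any algorithm. In part (a), the rationality parameter at level $\tau$ is triply exponential in $\Omega(N/\log N)$.

The next result, proved in Appendix B, shows that two exponentials are the correct number for $\tau$. It covers the large trees above when $\beta$, $\delta$ and $t_1$ are chosen as reciprocals of integers.

**Theorem 3.** *Fix $n$ and a rational $\delta\in(0,1)$. There is a polynomial $q$ with the following property. Take any $n$-player tree with $N$ nodes whose chance probabilities are rationals of at most $N$ bits, and draw its payoffs independently and uniformly from $[-10,10]$. With probability at least $1-\delta$, every $\varepsilon$-equilibrium with $\varepsilon\le2^{-2^{q(N)}}$ has an outcome within $\delta$ of a Nash outcome.*

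## 5. The Optimal Convergence Rate for Generic Payoffs

We now fix the game and let $t\to0$. Constants in this section may depend on the game and on $\gamma^0$, $\eta$ and $\alpha$. A *solution sequence* is a sequence of $(t,\lambda)$-solutions with $t\to0$ and $\lambda\to\infty$. We suppress its index.

### 5.1. A Polynomial Schedule with Error $O(\lambda^{-1/n})$

Fix an $n$-player tree and the inputs $\gamma^0,\eta,\alpha$.

**Lemma 4.** *For almost all payoffs, there is a finite set of profiles with the following property. Every solution sequence with $\lambda\ge t^{-n}$ has a subsequence along which $\gamma=\gamma^*+O(t)$ for some $\gamma^*$ in that set.*

*Proof.* Pass to a subsequence along which the ratio of any two monomials in $t$ and the coordinates of $\gamma$ and $\pi$ converges in $[0,\infty]$. We use $\ll$, $\lesssim$ and $\asymp$ to compare orders of magnitude.

We have $\pi(\varpi)\asymp\gamma(\varpi)+t$ and $r_I\gtrsim t^{n-1}$, so $1/\lambda\lesssim t\,r_I$. Backward induction with (2) gives $|v_I|\lesssim r_I$.

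*Step 1: scales.* Call an action sequence $\varpi$ *large* if $\pi(\varpi)\asymp1$, *small* if $\pi(\varpi)\asymp t$, and *intermediate* otherwise. Let $P(h)$ be the probability of history $h$ under $\pi$. Let $P(Ia)=\pi(Ia)r_I$ be the probability that $Ia$ is played, with $P(\emptyset)=1$. Define $\rho$ as the maximum of $P(\varpi)$ over the intermediate sequences. If there are none, let $\rho=t^{n-1}$.

Suppose that intermediate sequences exist. If one of $\varpi^1_h,\dots,\varpi^n_h$ is intermediate, then $P(h)\le\rho$. Take such an $h$ with $P(h)\asymp\rho$, and let $h'$ be its shortest prefix at which some player's sequence is intermediate. Then $P(h')\asymp\rho$, and exactly one player's sequence is intermediate at $h'$. Hence
$$
\rho=t^m\theta\quad\text{for an integer }m\text{ and some }\theta\text{ with }t\ll\theta\ll1.
$$
These conditions determine $m$ and $\theta$ from $\rho$.

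Each player's factor in $P$ is nonincreasing along a history, so it has the same order at $h$ as at $h'$. Thus, at every history with $P(h)\gtrsim\rho$, at most one player's sequence is intermediate, and that sequence has $\pi\asymp\theta$.

Whether or not intermediate sequences exist, call $\varpi$ *relevant* if $P(\varpi)\gtrsim\rho$. Each relevant sequence has a scale $\chi(\varpi)\in\{1,\theta,t\}$ with $\pi(\varpi)\asymp\chi(\varpi)$. Call a nonempty relevant sequence *active* if $\gamma(\varpi)\gg t^2$, and call $I$ active if some $Ia$ is active. The parent sequence of an active $I$ is active or empty.

*Step 2: a limiting system.* Let $Ia$ be an active sequence of player $i$. A leaf $z$ with $\varpi^i_z=Ia$ is *leading* if $r^i_z\asymp r_I$. An information set $J$ with $\varpi_J=Ia$ is *leading* if $r_J\asymp r_I$.

A leading leaf has $P(z)\asymp P(Ia)$, so all players' sequences at it are relevant. A leading $J$ is active, because it has an action $a'$ with $\gamma(Ja')\asymp\gamma(Ia)$.

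By Step 1, $r_I$ has the order of a monomial $\chi_I$ of the form $t^k$ or $t^k\theta$. Distinct monomials of these forms have distinct orders. Therefore
$$
\prod_{k\ne i}\chi(\varpi^k_z)=\chi_I=\chi_J\qquad\text{for all leading }z\text{ and }J. \tag{5}
$$

Introduce unknowns $y(\varpi)$ for the active sequences and $\nu_I$ for the active information sets. Set $y(\emptyset)=1$, and set $y(\varpi)=0$ for all remaining relevant sequences. Let $\hat\pi(\varpi)=y(\varpi)+\eta(\varpi)$ if $\varpi$ is small, and $\hat\pi(\varpi)=y(\varpi)$ otherwise. On the open set where $\hat\pi>0$, consider the square polynomial system
$$
\sum_{z\text{ leading}}f(z)u^i(z)\prod_{k\ne i}\hat\pi(\varpi^k_z)+\sum_{J\text{ leading}}\nu_J-\nu_I=0\qquad(Ia\text{ active}), \tag{6}
$$
$$
\sum_{a:\ Ia\text{ active},\ \chi(Ia)=\chi(\varpi_I)}y(Ia)-y(\varpi_I)=0\qquad(I\text{ active}). \tag{7}
$$

Substitute the bounded quantities $y(\varpi)=\gamma(\varpi)/\chi(\varpi)$ and $\nu_I=v_I/\chi_I$ for the unknowns. Then $\pi(\varpi)/\chi(\varpi)=\hat\pi(\varpi)+o(1)$ for every relevant $\varpi$. For active $Ia$, we have $|\ell(Ia)|/r_I\lesssim t\ln(1/t)$.

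Dividing (1) by $\chi_I$, and the flow constraints by $\chi(\varpi_I)$, shows that (6) and (7) hold up to $o(1)$. Along a subsequence, $(y,\nu)$ thus converges to a solution $(y^*,\nu^*)$ with $\hat\pi>0$.

Apart from the parameter $u$, the system depends only on the fixed tree, on $\eta$, and on finite combinatorial data. So only finitely many systems arise. Appendix A shows that each has a Jacobian of full row rank in $(y,\nu,u)$. By the parametric transversality theorem, for almost all $u$, every solution of every one of these systems is nonsingular in $(y,\nu)$. Fix such a $u$. A square polynomial system has only finitely many nonsingular solutions.

*Step 3: no intermediate sequences.* Suppose that one exists. One with $P(\varpi)\asymp\rho$ is active and has $y^*(\varpi)>0$. For $s>0$, multiply $y^*(\varpi)$ by $s$ at all active intermediate sequences, and multiply $\nu_I^*$ by $s$ whenever $\chi_I$ contains $\theta$.

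By (5), each equation in (6) is unchanged or multiplied by $s$. The same holds for (7). This gives a nonconstant curve of solutions through $(y^*,\nu^*)$, contradicting nonsingularity.

*Step 4: the rate.* Now $\rho=t^{n-1}$, so every nonempty large sequence is active. Every $r^i_z$ and $r_J$ has the order of an integer power of $t$. The terms omitted from (6) and (7) are therefore $O(t)$ after rescaling, and $\pi/\chi=\hat\pi+O(t)$ on relevant sequences.

It remains to bound the logarithmic term at an active $Ia$. If $Ia$ is large, then $b(Ia)\asymp1$ and $|\ell(Ia)|/r_I=O(t)$. If $Ia$ is small, relevance gives $r_I\gtrsim t^{n-2}$, so $|\ell(Ia)|/r_I=O(t^2\ln(1/t))$.

Hence (6) and (7) hold up to $O(t)$, and the inverse function theorem gives $y=y^*+O(t)$. Define $\gamma^*=y^*$ on large sequences and $\gamma^*=0$ on small ones. Then $\gamma=\gamma^*+O(t)$, and there are finitely many possibilities for $\gamma^*$. ∎

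The next proof uses the method of Blume and Zame [13]. It relies on the following consequence of Hardt's triviality theorem [18, Theorem 9.3.2]: if $\mathcal P\subseteq\mathbb R^a\times\mathbb R^b$ is semialgebraic, then for almost all $u\in\mathbb R^a$, the fiber of $\overline{\mathcal P}$ over $u$ is the closure of the fiber of $\mathcal P$ over $u$.

**Lemma 5.** *For almost all payoffs, every limit $\gamma^*$ of a solution sequence with $\lambda\ge t^{-n}$ is perfect.*

*Proof.* For a set $\mathcal S$ of action sequences, let $\mathcal P_{\mathcal S}$ consist of the pairs $(u',\pi')$ with $\pi'\in\Lambda_{++}$ such that, under the payoffs $u'$, every pure strategy using only sequences in $\mathcal S$ is a best response to $\pi'$. Choose $u$ for which the above fact applies to all of these finitely many semialgebraic sets.

Let $\mathcal S$ be the support of $\gamma^*$. Put $\tilde\ell=\ell$ on $\mathcal S$ and $\tilde\ell=\max\{\ell,0\}$ elsewhere, so that $\tilde\ell=O(1/\lambda)$. For each $Ia$, subtract $\tilde\ell(Ia)/r_I=O(t)$ from its owner's payoff at every leaf following $Ia$, and call the resulting payoffs $u'$.

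This replaces $\ell$ in (3) by $\ell-\tilde\ell$, which is nonpositive and vanishes on $\mathcal S$. Hence $(u',\pi)\in\mathcal P_{\mathcal S}$, and in the limit $(u,\gamma^*)\in\overline{\mathcal P_{\mathcal S}}$.

By the choice of $u$, there are profiles $\pi'\in\Lambda_{++}$ converging to $\gamma^*$ against which $\gamma^*$ is a best response under $u$. Write $\pi'=(1-s)\gamma^*+s\gamma'$ with $s\to0^+$ and $\gamma'\in\Lambda_{++}$. Realize $\gamma^*$ by a fixed mixed profile and each $\gamma'$ by a completely mixed one. The corresponding mixtures establish perfection. ∎

**Theorem 4.** *Fix an $n$-player tree and $\gamma^0,\eta,\alpha$. For almost all payoffs, there are a finite set $\mathcal F$ of perfect profiles and a constant $C$ such that every $(t,\lambda)$-solution with $\lambda\ge t^{-n}$ is within $Ct$ of $\mathcal F$. In particular, the schedule $\lambda=t^{-n}$ has error $O(\lambda^{-1/n})$.*

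*Proof.* Let $\mathcal F$ be the set of limits of solution sequences with $\lambda\ge t^{-n}$. Solutions exist by Brouwer's theorem, so $\mathcal F$ is nonempty. It is finite by Lemma 4, and its members are perfect by Lemma 5. If no $C$ existed, some sequence of such solutions would have $\operatorname{dist}(\gamma,\mathcal F)/t\to\infty$. This forces $t\to0$ and contradicts Lemma 4. ∎

By connectedness, a solution path on which $t\to0$ and eventually $\lambda\ge t^{-n}$ converges to a single member of $\mathcal F$, with error $O(t)$. Which member it selects may depend on the schedule.

### 5.2. A Matching Lower Bound for Every Schedule

**Theorem 5.** *For every $n\ge3$, there is an $n$-player tree with the following property. For all $\gamma^0,\eta,\alpha$, there is a nonempty open set of payoffs on which every solution sequence converging to a perfect profile $\gamma^*$ satisfies*
$$
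\|\gamma-\gamma^*\|\gtrsim\max\Big\{t,\ \frac1{\lambda t^{n-1}}\Big\}\ge\lambda^{-1/n}.
$$

*Proof.* We use entrants and responders as in Section 3. Each player $i\ne3$ owns an entrant $X_i$, and player 1 also owns $X_D$. Player 3 owns the responders $W_1,W_2,V$. Chance selects one of six branches uniformly. Unlisted nominal payoffs are zero.

- For $i=1,2$, there is a branch with entrant $X_i$ and responder $W_i$. Player $i$ receives $10$ if accepted and $-10$ if rejected. Player 3 receives $1$ for rejecting.
- For $i=1,2$, there is a branch with entrant $X_D$ and responder $W_i$. Player 1 receives $1$ for declining. Player 3 receives $H=20/\eta_D$ for accepting, where $\eta_D$ is the tremble coordinate of entry at $X_D$.
- The fifth branch has the entrants $X_i$, $i\ne3$, and the responder $V$. Each player $i\ge4$ receives $1$ for declining. Player 3 receives $1$ for accepting.
- The sixth branch has the same entrants. If all enter, players 1, 2 and 3 simultaneously choose signs $a_1,a_2,a_3\in\{-1,1\}$ at three new information sets. They receive $a_1a_2$, $a_2(a_3-a_1-c)$ and $-a_1a_3$, respectively.

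At the new information set of player $i$, let $\phi_i=\frac12\ln(\omega(+1)/\omega(-1))$, and let $\phi_i^*$ be its limit as $t\to0$. Choose $c\in\{0,1/2\}$ with $\operatorname{artanh}c\ne\phi_3^*$. The open set is a sufficiently small neighborhood of the nominal payoffs. It suffices to prove the bound along a further subsequence of any given subsequence.

*Step 1: entry probabilities.* The gains from entry at $X_D$ and at $X_i$, $i\ge4$, are bounded above by a negative constant. By (2), their entry probabilities are $O(t+1/\lambda)$. For $i=1,2$, eventually
$$
|6\Delta(X_i)-10(2w_i-1)|\le4,
$$
where $\Delta$ is the difference between the two values of $Q$.

If $x_i\gg t+1/\lambda$, then $\lambda\Delta(W_i)\to-\infty$, so $w_i\to0$. By (2), this gives $x_i=O(t+1/\lambda)$, a contradiction. Thus all entry probabilities are $O(t+1/\lambda)$.

Let $r=\prod_{i\ne3}x_i$. Rejecting at $V$ is strictly worse than accepting against every completely mixed profile, so the perfect profile $\gamma^*$ does not reject there. The log-odds at $V$ are $O(\lambda r)+O(1)$, and therefore $\lambda r\to\infty$. It follows that $\lambda t^{n-1}\to\infty$, that $x_i\asymp t$, and that $r\asymp t^{n-1}$.

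If $x_i<Hx_D/2$ along a subsequence for $i=1$ or $2$, then $\lambda\Delta(W_i)\to\infty$. This gives $w_i\to1$ and $x_i\to1$, which is impossible. Eventually, therefore, $x_1,x_2\ge10t$. The entry probability of $X_1$ under $\gamma$ is then at least $9t$ and tends to zero, so
$$
\|\gamma-\gamma^*\|\ge9t. \tag{8}
$$

*Step 2: the sixth branch.* Let $y_i$ and $\tilde y_i$ be the conditional means of $a_i$ under $\pi$ and $\gamma$. Since $x_1,x_2\ge10t$, we have $|y_i-\tilde y_i|\le1/5$ for $i=1,2$. Also $|y_3-\tilde y_3|\le2t$.

Let $G_i(y)$ be half of player $i$'s conditional gain from choosing $+1$ over $-1$. At the nominal payoffs,
$$
G(y)=(y_2,\ y_3-y_1-c,\ -y_1).
$$
With the convention $x_3=1$, equation (1) gives
$$
G_i(y)=\frac{6x_i}{\lambda r}\,(\operatorname{artanh}\tilde y_i-\phi_i),\qquad i=1,2,3. \tag{9}
$$
Pass to a subsequence with $y\to y^*$. Since $\lambda r\to\infty$,
$$
G_i(y^*)>0\ \Rightarrow\ y_i^*\ge\tfrac45,\qquad G_i(y^*)<0\ \Rightarrow\ y_i^*\le-\tfrac45. \tag{10}
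$$

At the nominal payoffs, the only point satisfying (10) is $(0,0,c)$. Indeed, $y_1^*>0$ implies in turn $y_3^*\le-4/5$, $y_2^*<0$ and $y_1^*<0$. The case $y_1^*<0$ is contradictory in the same way. So $y_1^*=0$, which forces $y_2^*=0$ and then $y_3^*=c$.

Conditions (10) are closed in the payoffs and $y^*$. In a small neighborhood of the nominal payoffs, $y^*$ is therefore close to $(0,0,c)$. Consequently:

- $G(y^*)=0$, and the $\tilde y_i$ stay away from $\pm1$;
- $d=\operatorname{artanh}y_3^*-\phi_3^*$ is nonzero;
- $DG(y^*)$ is invertible, and the $(3,3)$ entry of its inverse is close to its nominal value $-1$.

By (9),
$$
G(y)=\frac6{\lambda r}\big(O(t),\,O(t),\,d+o(1)\big).
$$
The inverse function theorem gives $|y_3-y_3^*|\asymp1/(\lambda t^{n-1})$.

One coordinate of $\gamma$ equals $(1+\tilde y_3)/2$ and converges to $(1+y_3^*)/2$. Thus $\|\gamma-\gamma^*\|+t\gtrsim1/(\lambda t^{n-1})$. Together with (8), this proves the first inequality. The second follows from $t^{n-1}\cdot(\lambda t^{n-1})^{-1}=\lambda^{-1}$. ∎

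For almost all payoffs in this open set, Theorems 4 and 5 together show that the error is $\Theta(1/\ln\lambda)$ under the schedule $\lambda_p$ and $\Theta(\lambda^{-1/n})$ under $\lambda=t^{-n}$.

## 6. Conclusion

Random payoffs do not by themselves justify stopping the logistic QRE variant at a moderate tremble level. On suitably designed three-player trees, the path rests at an outcome far from every Nash outcome until $t$ is doubly exponentially small. Asymptotically, generic games admit an exponential improvement over the original schedule, and $\lambda^{-1/n}$ is the best rate that a schedule can guarantee for almost all payoffs when $n\ge3$.

Our lower bounds concern the parameters $t$ and $\lambda$, and not the number of predictor–corrector steps. They do not imply that false convergence occurred on the particular trees tested in [4]. We have not determined the optimal rate for two players, or whether the factor $\log N$ in Corollary 1 can be removed.

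## References

1. R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *Int. J. Game Theory* 4 (1975), 25–55.
2. R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.* 10 (1995), 6–38.
3. Y. Cao, Y. Chen and C. Dang. A variant of the logistic quantal response equilibrium to select a perfect equilibrium. *J. Optim. Theory Appl.* 201 (2024), 1026–1062.
4. Y. Hou, Y. Cao, C. Dang and Y. Wang. A sequence-form path-following method for selecting normal-form perfect equilibria via a logistic QRE variant. arXiv:2604.16944, 2026.
5. B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.* 14 (1996), 220–246.
6. K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39 (2010), 2531–2597.
7. I. Anagnostides, M.-F. Balcan, K. Fragkia, T. Sandholm, E. Tewolde and B. H. Zhang. The complexity of equilibrium refinements in potential games. arXiv:2511.03968, 2025.
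8. K. Etessami, K. A. Hansen, P. B. Miltersen and T. B. Sørensen. The complexity of approximating a trembling hand perfect equilibrium of a multi-player game in strategic form. arXiv:1408.1017, 2014.
9. K. Etessami. The complexity of computing a (quasi-)perfect equilibrium for an $n$-player extensive form game. *Games Econ. Behav.* 125 (2021), 107–140.
10. S. Boodaghians, J. Brakensiek, S. B. Hopkins and A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. *Proc. FOCS*, 2020.
11. J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. *Int. J. Game Theory* 2 (1973), 235–250.
12. D. M. Kreps and R. Wilson. Sequential equilibria. *Econometrica* 50 (1982), 863–894.
13. L. E. Blume and W. R. Zame. The algebraic geometry of perfect and sequential equilibrium. *Econometrica* 62 (1994), 783–794.
14. M. Bernasconi, A. Marchesi and F. Trovò. Last-iterate convergence to trembling-hand perfect equilibria. arXiv:2208.08238, 2022.
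15. C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39 (2009), 195–259.
16. D. N. Bernstein. The number of roots of a system of equations. *Funct. Anal. Appl.* 9 (1975), 183–185.
17. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.
18. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
19. S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

## Appendix A. Full Row Rank of the Limiting System in Lemma 4

Equations (7) do not involve $(\nu,u)$. It therefore suffices to show that (7) has full row rank in $y$ and that (6) has full row rank in $(\nu,u)$.

Every active $I$ has an action with $\gamma(Ia)\asymp\gamma(\varpi_I)$, and its variable $y(Ia)$ occurs in the sum in (7). That variable otherwise occurs only in rows of information sets following $Ia$. Choosing one such variable for each $I$ gives a triangular submatrix with unit diagonal.

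For (6), we first note that every active $Ia$ has a leading leaf or a leading information set. Start at a node $h\in I$ with $r^i_h\asymp r_I$ and play $a$. Then follow the most probable actions of chance and of the other players under $\pi$, until play ends or player $i$ moves again. This reduces $r^i$ by at most a constant factor.

Suppose that a combination of the rows of (6), with coefficients $\psi(Ia)$, has zero derivative in $(\nu,u)$. If $Ia$ has a leading leaf $z$, then $u^i(z)$ occurs only in the row of $Ia$, with a positive coefficient, so $\psi(Ia)=0$. Otherwise $Ia$ has a leading $J$, and the column of $\nu_J$ gives
$$
\psi(Ia)=\sum_{a':\,Ja'\text{ active}}\psi(Ja').
$$
Backward induction yields $\psi=0$. ∎

## Appendix B. Proof of Theorem 3

Let $B(\varepsilon)$ be the set of payoff vectors in the cube for which some $\varepsilon$-equilibrium has an outcome at distance greater than $\delta$ from every Nash outcome. The statement $u\in B(\varepsilon)$ is a formula with two quantifier blocks of $O(N)$ variables each. It involves $2^{O(N)}$ polynomials of degree at most $n+1$, arising from the flow constraints, the pure deviations and the sets of leaves.

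Fix all free variables but one. By effective quantifier elimination [19, Theorem 14.16], the formula is equivalent to a Boolean combination of sign conditions on $2^{\operatorname{poly}(N)}$ univariate polynomials of degree $2^{\operatorname{poly}(N)}$. If the fixed values are rationals of $\operatorname{poly}(N)$ bits, these polynomials can be taken to have integer coefficients of $2^{\operatorname{poly}(N)}$ bits.

Every line parallel to a coordinate axis therefore meets $B(\varepsilon)$ in at most $R=2^{\operatorname{poly}(N)}$ intervals, uniformly in $\varepsilon$. Replace the uniform payoffs, one coordinate at a time, by uniform choices from $M=\lceil2nNR/\delta\rceil$ equally spaced rational points. This changes the probability of $B(\varepsilon)$ by at most $2nNR/M\le\delta$.

Let $u$ be a point of the resulting grid. By compactness, $u\notin B(\varepsilon)$ for all small $\varepsilon>0$. If $\{\varepsilon>0:u\in B(\varepsilon)\}$ is nonempty, its infimum is thus a positive root of a nonzero polynomial of the kind described above. By Cauchy's root bound, this root exceeds $2^{-2^{q(N)}}$ for a polynomial $q$ depending only on $n$ and $\delta$.

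For $\varepsilon=2^{-2^{q(N)}}$, the set $B(\varepsilon)$ therefore contains no grid point, and its probability is at most $\delta$. ∎
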